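# Bayes Optimality and Inadmissibility of LASSO Variable Selection in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Lin (2005) argued that the model chosen by the LASSO is approximately the most probable model under a hierarchical prior. We determine when this is exactly true for some prior, and when the LASSO can instead be beaten uniformly. We work in the normal linear model with a fixed tuning parameter and an error variance that is known or bounded below. The criterion is the probability of selecting exactly the true model. For a standardized design of full column rank $p<n$, the answer depends only on the largest group of predictors linked by nonzero correlations. The LASSO is a Bayes rule if this group has one member, admissible but not Bayes if it has two, and inadmissible if it has three or more. When all $p\ge3$ predictors are linked, we construct a randomized selector that is strictly more likely than the LASSO to find the true model at every nonzero coefficient vector, and equally likely at zero. The construction extends to the thresholded LASSO and, on supports satisfying a null space condition, to $p\ge n$. The gain that we obtain is very small.

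**Key Words:** Model selection; LASSO; Admissibility; Highest posterior model; Stein phenomenon.

## 1 Introduction

We study variable selection in the regression model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),\tag{1.1}$$

with predictors $x_1,\dots,x_p$. Throughout, each $x_j$ has unit length and $\operatorname{rank}(X)<n$. The rank condition is automatic for centered predictors. For a fixed $\lambda>0$, the LASSO (Tibshirani, 1996) computes

$$\hat\beta\in\arg\min_\beta\left(\tfrac12\|Y-X\beta\|^2+\lambda\|\beta\|_1\right)\tag{1.2}$$

and selects the model $\hat\gamma=\{j:\hat\beta_j\ne0\}$. If the minimizer is not unique, any measurable choice is allowed.

George and Foster (2000) identified criteria such as AIC and BIC with the choice of the most probable model under suitable priors. Yuan and Lin (2005) sought the same status for the LASSO. They combined double exponential slabs with model weights involving $\sqrt{\det(X_\gamma'X_\gamma)}$, and found that a Laplace approximation to the posterior points to $\hat\gamma$. An exact version would carry a strong guarantee: no selector could find the true model more often than the LASSO at every coefficient vector.

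Later work has exposed several weaknesses of the LASSO. Consistent selection needs an irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). Its selection errors are large in certain asymptotic regimes (Ji and Jin, 2012; Su, Bogdan and Candès, 2017), and thresholding helps for strong signals (Tardivel and Bogdan, 2022). These results concern particular signals and do not give uniform domination. Thresholding, for example, lowers the chance of success when all coefficients are nonzero. Castillo, Schmidt-Hieber and van der Vaart (2015) showed that the posterior under the plain double exponential prior behaves poorly, which leaves other priors open.

The closest decision theoretic results concern other procedures or other losses. Kempthorne (1984) studied the admissibility of selection followed by least squares under prediction loss. Cohen and Sackrowitz (2005) proved the inadmissibility of step-up testing. In estimation under quadratic loss, a rule with kinks is inadmissible because admissible rules are generalized Bayes and hence smooth (Brown, 1971). That argument is unavailable here, since we shall exhibit admissible selectors that are not generalized Bayes. We know of no earlier determination of whether the LASSO is admissible as a selector.

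In this paper we settle the question for all designs of full column rank. As in the phenomenon of Stein (1956a), admissibility fails at three dimensions, although the mechanism is different. The failure occurs for every $\lambda$ and for arbitrarily weak correlations, so it persists under the irrepresentable condition.

Section 2 sets up the decision problem, and Section 3 states the results. Section 4 describes the construction of the improved selector. Section 5 is a summary, and the proofs are in the appendices.

## 2 Decision Theoretic Formulation

Models are subsets $\gamma$ of $\{1,\dots,p\}$, and $\gamma(\beta)$ denotes the support of $\beta$. A selector $\phi$ chooses $\gamma$ with probability $\phi_\gamma(Y)$. Its probability of correct selection is

$$\mathrm{PCS}(\phi;\beta,\sigma)=E_{\beta,\sigma}\,\phi_{\gamma(\beta)}(Y).\tag{2.1}$$

Let $\sigma$ range over a nonempty set $\Sigma\subset[\sigma_0,\infty)$, where $\sigma_0>0$. A single point corresponds to known variance.

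**Definition 2.1** *A selector is inadmissible if another selector has at least the same PCS for all $\beta\in\mathbb R^p$ and $\sigma\in\Sigma$, and a larger PCS somewhere. Otherwise it is admissible.*

If $\phi$ is everywhere at least as good as $\hat\gamma$, then continuity in $\beta$ gives

$$E_{\beta,\sigma}\,\phi_\gamma(Y)\ge P_{\beta,\sigma}(\hat\gamma=\gamma)\qquad\text{whenever }\gamma\supseteq\gamma(\beta).\tag{2.2}$$

Under a prior $\Pi$, the posterior probability of $\gamma$ is proportional to

$$Z_\gamma(Y)=\int_{\gamma(\beta)=\gamma}\exp\left(\frac{\beta'X'Y-\|X\beta\|^2/2}{\sigma^2}\right)\Pi(d\beta).\tag{2.3}$$

We allow any nonzero measure $\Pi$, proper or not, for which these integrals are finite for all $Y$. We say that the LASSO is *Bayes* at $\sigma$ if, for some such $\Pi$, the model $\hat\gamma$ maximizes $Z_\gamma(Y)$ for almost every $Y$. In the scaling of (1.2), the prior of Yuan and Lin has density on model $\gamma$ proportional to

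$$w^{|\gamma|}(2\pi\sigma^2)^{-|\gamma|/2}\sqrt{\det(X_\gamma'X_\gamma)}\,\exp\left(-\lambda\|\beta_\gamma\|_1/\sigma^2\right),\tag{2.4}$$

and they take $w=1$.

**Definition 2.2** *Join predictors $j\ne k$ by an edge if $x_j'x_k\neq0$. A set $T$ of predictors*

- *(i) is connected if the graph it induces is connected;*
- *(ii) has the null space property if $\|v_T\|_1<\|v_{T^c}\|_1$ for every $v\ne0$ with $Xv=0$.*

Condition (ii) is standard in compressed sensing (Cohen, Dahmen and DeVore, 2009). It holds for every $T$ when $X$ has full column rank.

## 3 Connection between the LASSO and Optimal Selection

**Theorem 3.1** *Suppose that $X$ has full column rank, and let $g$ be the size of the largest connected set. For every $\lambda>0$ and every $\Sigma$ as above:*

- *(i) If $g=1$, the LASSO is admissible. It is Bayes at each $\sigma$, under the prior (2.4) with*
$$w=\left\{\tfrac12+e^{2\lambda^2/\sigma^2}\Phi(-2\lambda/\sigma)\right\}^{-1}.$$
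- *(ii) If $g=2$, the LASSO is admissible but is not Bayes at any $\sigma$.*
- *(iii) If $g\ge3$, the LASSO is inadmissible and is not Bayes at any $\sigma$.*

The inadmissibility in (iii) follows from our main result, which allows any $p$. For $\tau\ge0$, let $\hat\gamma^\tau=\{j:|\hat\beta_j|>\tau\}$, so that $\hat\gamma^0=\hat\gamma$.

**Theorem 3.2** *Fix $X$, $\lambda>0$, $\tau\ge0$ and $\sigma_0>0$. Let $\mathcal T$ be the collection of connected sets that have at least three elements and the null space property. There is a selector $\phi$ such that, for all $\sigma\ge\sigma_0$,*

$$\mathrm{PCS}(\phi;\beta,\sigma)>\mathrm{PCS}(\hat\gamma^\tau;\beta,\sigma)\tag{3.1}$$

*for every $\beta\neq0$ whose support is contained in a member of $\mathcal T$. For all other $\beta$, the two sides are equal.*

Suppose that $3\le p<n$ and the design is drawn from a joint density before standardization. Then almost surely the full set of predictors belongs to $\mathcal T$, and (3.1) holds at every $\beta\ne0$. The origin has to be excluded. Indeed, at $\beta=0$ both sides of (2.2) sum to one over $\gamma$, which forces equality.

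**Remark** Let $d(\beta)$ be the difference between the two sides of (3.1) for $\tau=0$ and a given $\sigma$. Under every proper prior $\Pi$, the average PCS of the most probable model exceeds that of the LASSO by at least $\int d\,d\Pi$. The function $d$ does not depend on the prior.

**Remark** The selector $\phi$ is randomized. If $\operatorname{rank}(X)\le n-2$, the direction of the least squares residual can supply the randomization, because it is uniform and independent of $(X'Y,\|Y\|)$.

## 4 Construction of the Improved Selector

The LASSO omits a predictor when a certain statistic falls in an interval. The center of this interval depends on the signs of the other estimated coefficients. We can slide the interval without affecting the smaller model, in the spirit of the conditional arguments of Matthes and Truax (1967). Sliding two differently centered intervals toward each other would help the larger model, if they occurred at the same values of the remaining statistics.

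They never do, but extrapolation imitates this operation for coefficients up to any given size. A third predictor provides room for infinitely many such modifications, each of which more than repairs the failures of the earlier ones.

Fix a set $T$ with $m=|T|\ge3$, and a positive definite matrix $G$ indexed by $T$, with unit diagonal and a connected graph. Put $\Omega=G^{-1}$. For $t\in\mathbb R^T$, let $b(t)$ be the unique solution of the LASSO equations

$$t-Gb\in\lambda\,\partial\|b\|_1,\tag{4.1}$$

and let $\Gamma(t)=\{j:|b_j(t)|>\tau\}$. For $\theta\in\mathbb R^T$ we always write

$$K=G\theta,\qquad r=\|K\|_\infty .$$

Thus $r$ and $\|\theta\|$ are comparable. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $G$, $\lambda$ and $\tau$.

**Definition 4.1** *A transfer is a family $\Delta=(\Delta_S)_{S\subseteq T}$ of bounded measurable functions on $\mathbb R^T$ with bounded support, such that $\sum_S\Delta_S=0$ and $\Delta_S(t)\ge0$ for $S\neq\Gamma(t)$. Write*

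$$\hat\Delta_S(\theta)=\int e^{\theta't}\Delta_S(t)\,dt.$$

*Its size is $\max_S\sup|\Delta_S|$. It has radius $\rho$ if it vanishes for $\|t\|>\rho$. It is neutral if $\hat\Delta_S(\theta)=0$ whenever $S\ne T$ and $\theta$ vanishes off $S$.*

Nonnegative combinations of transfers are transfers. The quantity $\hat\Delta_S(\beta_T/\sigma^2)$ will measure the change in the probability of selecting $S$.

### 4.1 Elementary Exchanges

Put

$$\ell_k=\lambda+\tau/\Omega_{kk},\qquad h_0=\min(1,\lambda),\qquad R=2+\tau+\max_{j,k}(\ell_k+1)|\Omega_{jk}|.$$

Call $b$ a *$k$-center* if $b_k=0$ and $|b_j|\ge R$ for $j\ne k$. Given a $k$-center, let $\xi$ be uniform on $\{\xi:\xi_k=0,\ \|\xi\|_\infty\le1\}$, and set

$$t_z=G(b+\xi)+\lambda\operatorname{sgn}(b)+ze_k,$$

where $e_k$ is the $k$th unit vector. For $|z|\le\ell_k+1$, substitution in (4.1) gives

$$b(t_z)=b+\xi+\operatorname{sgn}(z)(|z|-\lambda)_+\,\Omega e_k.$$

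Hence $\Gamma(t_z)=T\setminus\{k\}$ for $|z|\le\ell_k$, and $\Gamma(t_z)=T$ for $\ell_k<|z|\le\ell_k+1$.

Let $\chi=\pm1$ and $0<h\le h_0$, and let $v$ be uniform on $(0,h)$ and independent of $\xi$. Let $f_+$ and $f_-$ be the densities of $t_{\chi(\ell_k-v)}$ and $t_{-\chi(\ell_k+v)}$. The *exchange* $\mathcal E(k,b,\chi,h)$ is the transfer with

$$\Delta_T=-\Delta_{T\setminus\{k\}}=f_+-f_-$$

and all other components zero. Its size is at most $C/h$, and direct integration gives

$$\hat\Delta_T(\theta)=2\chi\sinh(\ell_k\theta_k)\,\mu_k(\theta)\,\psi(-\chi h\theta_k)\exp\{b'K+\lambda\operatorname{sgn}(b)'\theta\}.\tag{4.2}$$

Here $\psi(y)=\int_0^1e^{uy}du$ and $\mu_k(\theta)=Ee^{\xi'K}$, so that $1\le\mu_k\le e^{Cr}$. Since (4.2) vanishes when $\theta_k=0$, every exchange is neutral.

### 4.2 Gains on a Bounded Range

The first lemma is the extrapolation step.

**Lemma 4.1** *For $v_0,M>0$ there is $C=C(v_0,M)$ with the following property. For each $B\ge1$ there is a finite sum $P(x)=\sum_lc_le^{v_lx}$, with $v_0\le v_l\le C$ and $\sum_l|c_l|\le e^{CB}$, such that*

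$$|P(x)-1|\le e^{-MB}|x|\qquad\text{for }|x|\le B.$$

The graph of $\Omega$ is connected, because inversion preserves block diagonal structure. In this graph, call a vertex of degree one a *leaf* and its neighbor a *stem*. Let $I$ be the set of vertices that are not stems.

**Lemma 4.2** *The set $I$ is nonempty and contains every leaf. For each $i\in I$, there is $i'\in I\setminus\{i\}$ with $G_{ii'}\ne0$.*

Write $\theta_{-i}$ for $\theta$ with its $i$th coordinate removed.

**Lemma 4.3** *For $i\in I$ and every large integer $\nu$, there is a neutral transfer $A^{i,\nu}$, of radius $C\nu$ and size at most one, such that*

$$\hat A^{i,\nu}_T(\theta)\ge\|\theta_{-i}\|^2\exp\left(\nu|K_i|-C\nu^{3/2}\right)\qquad\text{if }r\le\nu^{3/2}.\tag{4.3}$$

The exponent $3/2$ makes the range of validity much larger than $\nu$, while keeping the logarithm of the cost much smaller than $\nu^2$.

### 4.3 Gains on the Whole Space

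The bound (4.3) is weak when $K_i$ is small for all $i\in I$. A second family of transfers covers those directions.

**Lemma 4.4** *There is $\eta\in(0,1)$ with the following property. For every large integer $\nu$, there is a neutral transfer $W^\nu$, of radius $C\nu$ and size at most $C$, such that*

- *(i) $|\hat W_T^\nu(\theta)|\le r^2e^{C\nu(1+r)}$ for all $\theta$;*
- *(ii) $\hat W^\nu_T(\theta)\ge r^2e^{\nu r/2}$ on the set $\mathcal C=\{\theta:r\ge1,\ \max_{i\in I}|K_i|\le\eta r\}$.*

Summing over $\nu$ gives a gain for model $T$ at every $\theta\neq0$. Part of this gain can then be passed on to its submodels.

**Proposition 4.1** *There is $C_1=C_1(G,\lambda,\tau)$ with the following property. For every $\Lambda>0$, there are an integer $\nu_0\ge1$ and transfers $\Delta^\nu$, $\nu\ge\nu_0$, of radius $C_1\nu$ and size at most $e^{-\nu^2}$, with $\Delta^\nu_\emptyset=0$, such that*

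$$\sum_{\nu\ge\nu_0}\omega_\nu\hat\Delta^\nu_S(\theta)>0\tag{4.4}$$

*for all nonempty $S\subseteq T$, all $\theta\ne0$ vanishing off $S$, and all weights $\omega_\nu\in[e^{-\Lambda\nu^2},1]$.*

The freedom in the weights is what allows one selector to work for all $\sigma\ge\sigma_0$.

**Remark** The elastic net (Zou and Hastie, 2005) adds $\lambda_2\|\beta\|^2/2$ to (1.2). Its support is $\Gamma(X'Y)$ for $\tau=0$ and $G=(X'X+\lambda_2I)/(1+\lambda_2)$. Suppose that $X$ has full column rank and its $p\ge3$ predictors are connected. Then Proposition 4.1 applies to this $G$, and Appendix D applies with $\mathcal O=\mathbb R^n$. So the elastic net is also strictly improved at every $\beta\ne0$.

## 5 Summary

For designs of full column rank, the LASSO model is the most probable model under some prior exactly when the design is orthogonal. It is admissible exactly when no three predictors are connected. For a connected design with at least three predictors, it can be beaten at every nonzero coefficient vector at once.

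These conclusions concern a fixed tuning parameter and exact recovery of the support, without regard to signs. They do not cover a data driven choice of $\lambda$, such as the CML criterion of Yuan and Lin. Our gain is tiny, and we do not propose the selector for practical use. We do not know how large a uniform gain is possible, or whether the lower bound on $\sigma$ can be dropped.

## Appendix A – Proof of Theorem 3.1

*Proof.* Inadmissibility for $g\ge3$ follows from Theorem 3.2. We prove the remaining claims in turn.

**The LASSO is Bayes if $g=1$.** Put $t=X'Y$. Under (2.4), the inclusion indicators are independent a posteriori, with odds

$$\frac{w}{\sqrt{2\pi\sigma^2}}\int\exp\left(\frac{t_ju-u^2/2-\lambda|u|}{\sigma^2}\right)du.$$

This is strictly increasing in $|t_j|$. For the stated $w$, it equals one at $|t_j|=\lambda$. Hence the most probable model is $\{j:|t_j|>\lambda\}=\hat\gamma$.

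**The LASSO is not Bayes if $g\ge2$.** Let $\rho=x_j'x_k\ne0$ with $j\ne k$, and suppose that $\hat\gamma$ maximizes (2.3) almost everywhere. The functions $Z_{\{j\}}$ and $Z_{\{j,k\}}$ are real analytic, and depend only on $t_j$ and on $(t_j,t_k)$ respectively. For $u\ne0$, consider the points

$$t=X'Xe_j\,u+\lambda\operatorname{sgn}(u)e_j\pm\lambda e_k .$$

By the LASSO equations, each is a limit of interior points of both $\{\hat\gamma=\{j\}\}$ and $\{\hat\gamma=\{j,k\}\}$. So $Z_{\{j,k\}}=Z_{\{j\}}$ at these points.

By analyticity, equality holds along the four entire lines $t_k-\rho t_j=\lambda(\pm1\pm\rho)$. These are distinct because $0<|\rho|<1$. Thus, for fixed $t_j$, the function $Z_{\{j,k\}}$ takes the same value at four values of $t_k$. But it is strictly convex in $t_k$ unless it vanishes identically. If it vanishes, then all $Z_\gamma$ vanish almost everywhere on $\{\hat\gamma=\{j,k\}\}$. This gives $\Pi=0$, a contradiction.

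**The LASSO is admissible if $g\le2$.** We use priors that escape to infinity, following the ideas of Blyth (1951) and Stein (1956b). Fix $\sigma\in\Sigma$ and rescale so that $\sigma=1$. Let $P_0$ be the law of $Y$ at $\beta=0$. Suppose that $\phi$ is at least as good as $\hat\gamma$ for all $\beta$.

Fix a connected component $A$, and put

$$t=X_A'Y,\qquad \hat S=\hat\gamma\cap A,\qquad \bar\phi_S=\sum_{\gamma:\gamma\cap A=S}\phi_\gamma.$$

Problem (1.2) separates over components, so $\hat S$ is the LASSO model for $X_A$. Summing (2.2) gives

$$\int e^{\theta't}\left(\bar\phi_S-1\{\hat S=S\}\right)dP_0\ge0\qquad\text{if }\theta\text{ vanishes off }S.\tag{A.1}$$

If each $Z_S$ is a nonnegative combination of such exponentials, it follows that

$$\int\sum_S\bar\phi_S\,(Z_{\hat S}-Z_S)\,dP_0\le0.\tag{A.2}$$

Let $A=\{1,2\}$, $\rho=x_1'x_2$, $\kappa>0$ and $\kappa_\pm=\kappa/(1\pm\rho)$. Take $Z_\emptyset=0$, $Z_{\{j\}}=2e^{-\kappa\lambda}\cosh(\kappa t_j)$ and

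$$Z_A=2\sum_\pm w_\pm e^{-2\lambda\kappa_\pm}\cosh\{\kappa_\pm(t_1\pm t_2)\},\qquad w_\pm=\frac{1-e^{-2\lambda\kappa_\mp}}{1-e^{-2\lambda(\kappa_++\kappa_-)}}.$$

The weights $w_\pm$ lie in $(0,1)$ and tend to one as $\kappa\to\infty$. The convex function

$$F(z)=w_+e^{\kappa_+(z-\lambda)}+w_-e^{-\kappa_-(z+\lambda)}$$

satisfies $F(\pm\lambda)=1$.

By symmetry, assume that $t_1\ge|t_2|$, and put $u=t_1-\lambda$ and $z=t_2-\rho u$. Then

$$0\le Z_A-e^{\kappa u}F(z)\le2,\qquad 0\le Z_{\{1\}}-e^{\kappa u}\le1,\qquad Z_{\{2\}}\le Z_{\{1\}}.$$

There are three cases.

- If $u\le0$, then $\hat S=\emptyset$ and all $Z_S\le4$.
- If $u>0$ and $|z|\le\lambda$, then $\hat S=\{1\}$ and $F(z)\le1$.
- If $u>0$ and $|z|>\lambda$, then $\hat S=A$ and $F(z)\ge1$.

So $Z_{\hat S}-Z_S\ge-4$ always. As $\kappa\to\infty$, $F(z)$ tends to zero for $|z|<\lambda$ and to infinity for $|z|>\lambda$. Also $e^{-\kappa u}Z_{\{2\}}\to0$ if $t_1>|t_2|$. Hence $Z_{\hat S}-Z_S\to\infty$ for every $S\neq\hat S$, almost everywhere on $\{\hat S\ne\emptyset\}$. When $A=\{1\}$, the same two conclusions hold using $Z_\emptyset$ and $Z_{\{1\}}$ alone.

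By (A.2) and Fatou's lemma, $\bar\phi_{\hat S}=1$ almost everywhere on $\{\hat S\neq\emptyset\}$. Then (A.1) with $S=\emptyset$ gives the same on $\{\hat S=\emptyset\}$. This holds for each component, so $\phi$ selects $\hat\gamma$ almost everywhere. ■

## Appendix B – Proofs of Lemmas 4.1–4.4

*Proof of Lemma 4.1.* For $|x|\le B$, put $y=e^{x/(8B)}-1$, so that $|y|\le|x|/(4B)\le1/4$. Expand

$$e^{-v_0x}=(1+y)^{-8Bv_0}=\sum_{l\ge0}a_ly^l.$$

Cauchy's estimate on $|y|=1/2$ gives $|a_l|\le2^{8Bv_0+l}$. Let $P(x)=e^{v_0x}\sum_{l\le N}a_ly^l$. Then

$$|P(x)-1|\le e^{v_0B}2^{8Bv_0}\sum_{l>N}(2|y|)^l\le e^{v_0B}2^{8Bv_0-N}|x|.$$

Take $N=\lceil C'B\rceil$, with $C'=C'(v_0,M)$ large. The exponents in $P$ are $v_0+l/(8B)$ for $0\le l\le N$. Its coefficients have absolute sum at most $2^{8Bv_0}4^{N+1}$. ■

*Proof of Lemma 4.2.* In a connected graph with at least three vertices, no two leaves are adjacent. So all leaves lie in $I$. If there are no leaves, then $I=T$. In either case $I$ is nonempty.

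Suppose that $i\in I$ and that $K=Ge_i$ vanishes on $I\setminus\{i\}$. We use the equation $\Omega K=e_i$. If a stem $j$ has a leaf $k\ne i$, then row $k$ reads $\Omega_{kj}K_j=0$, so $K_j=0$. Therefore either $K=e_i$, or $i$ is a leaf with stem $j$ and $K$ is supported on $\{i,j\}$.

In the second case, $j$ has a neighbor $l\ne i$, and row $l$ reads $\Omega_{lj}K_j=0$. Thus $K=e_i$ in both cases. This contradicts the connectedness of the graph of $G$. ■

*Proof of Lemma 4.3.* Put $B=\nu^{3/2}$, $J=T\setminus\{i\}$ and $H=G_{JJ}-G_{Ji}G_{iJ}$, so that $H^{-1}=\Omega_{JJ}$. Fix $k\in J$, and let

$$U=J\setminus\{k\},\qquad d=H_{UU}^{-1}H_{Uk}.$$

If $d=0$, then $\Omega_{Uk}=0$, which would make $k$ a leaf with stem $i$. So $d\ne0$. Choose $s\in\{\pm1\}^U$ with $s'd=\|d\|_1$, and put

$$\alpha_k=\lambda\|d\|_1>0,\qquad x=s'H_{UU}(\theta_U+d\theta_k).$$

There is a constant $C_2\ge1$ such that $|x|\le C_2\min(r,\|\theta_{-i}\|)$. Take $P$ from Lemma 4.1, with range $C_2B$, with $v_0=R+\lambda\|H_{UU}^{-1}s\|_\infty$, and with $M$ to be fixed below.

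For $\bar\nu=\pm\nu$, $\zeta=\pm1$ and each exponent $v_l$ of $P$, define

$$b_U=\zeta\,(v_ls-\lambda H_{UU}^{-1}s),\qquad b_k=0,\qquad b_i=\bar\nu-G_{iU}b_U.$$

For large $\nu$ this is a $k$-center, with $\operatorname{sgn}(b_U)=\zeta s$ and $\operatorname{sgn}(b_i)=\operatorname{sgn}(\bar\nu)$. Since $K_U-G_{Ui}K_i=H_{UU}(\theta_U+d\theta_k)$, we have

$$b'K+\lambda\operatorname{sgn}(b)'\theta=\bar\nu K_i+\lambda\operatorname{sgn}(\bar\nu)\theta_i+\zeta(v_lx-\alpha_k\theta_k).\tag{B.1}$$

Add the transfers $|c_l|\,\mathcal E(k,b,-\zeta\operatorname{sgn}c_l,h)$ over $k$, $\bar\nu$, $\zeta$ and all $l$ with $c_l\neq0$. By (4.2) and (B.1), the resulting $\hat\Delta_T(\theta)$ equals $2\cosh(\nu K_i+\lambda\theta_i)$ times

$$\sum_{k\in J}2\mu_k(\theta)\sinh(\ell_k\theta_k)\sum_{\zeta,l}(-\zeta c_l)\,e^{\zeta(v_lx-\alpha_k\theta_k)}\,\psi(\zeta\operatorname{sgn}(c_l)h\theta_k).\tag{B.2}$$

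Here $x$, $c_l$ and $v_l$ depend on $k$.

Let $r\le B$. If $\psi$ is replaced by one, the inner sum in (B.2) becomes $e^{\alpha_k\theta_k}P(-x)-e^{-\alpha_k\theta_k}P(x)$. If $P$ is also replaced by one, (B.2) becomes

$$\sum_{k\in J}4\mu_k(\theta)\sinh(\ell_k\theta_k)\sinh(\alpha_k\theta_k)\ge3c_0\|\theta_{-i}\|^2,\qquad c_0=\min_k\ell_k\alpha_k.$$

We bound the two replacement errors using $|\sinh y|\le|y|e^{|y|}$ and $|\psi(y)-1|\le|y|e^{|y|}$. Replacing $P$ costs at most $e^{(C-M)B}\|\theta_{-i}\|^2$, where $C$ does not depend on $M$. Fix $M$ so that this is at most $c_0\|\theta_{-i}\|^2$. With $M$ fixed, replacing $\psi$ costs at most $he^{CB}\|\theta_{-i}\|^2$. This is also at most $c_0\|\theta_{-i}\|^2$ if $h=h_0e^{-C'B}$ with $C'$ a large constant.

Hence (B.2) is at least $c_0\|\theta_{-i}\|^2$. Moreover, $2\cosh(\nu K_i+\lambda\theta_i)\ge e^{\nu|K_i|-CB}$. The transfer is neutral, has radius $C\nu$, and has size at most $e^{CB}$. Dividing it by this last bound gives $A^{i,\nu}$. ■

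*Proof of Lemma 4.4.* If there are no stems, then $\mathcal C$ is empty for any $\eta<1$, and we take $W^\nu=0$.

Otherwise, for each stem $j$ choose an adjacent leaf $k$, and put $\chi=\operatorname{sgn}(\Omega_{kj})$. Let $b$ have $b_k=0$, $b_j=\nu$ and all other coordinates equal to $R$. Define $W^\nu$ as the sum over stems of

$$\mathcal E(k,b,\chi,h_0)+\mathcal E(k,-b,-\chi,h_0).$$

The function $W_T^\nu$ is even and has integral zero. Thus $\hat W^\nu_T(\theta)=\int\{\cosh(\theta't)-1\}W^\nu_T(t)\,dt$, and the bounds on size and radius give (i).

By (4.2), $\hat W_T^\nu(\theta)=\sum_j\{F_j(\theta)+F_j(-\theta)\}$, where

$$F_j(\theta)=2\chi\sinh(\ell_k\theta_k)\exp\{\nu K_j+O(r)\}$$

and $|O(r)|\le Cr$. Since $k$ is a leaf, $\theta_k=\Omega_{kk}K_k+\Omega_{kj}K_j$. Choose $\eta<1$ so that $\eta\,\Omega_{kk}\le|\Omega_{kj}|/4$ for all the chosen pairs.

Let $\theta\in\mathcal C$. Then $|K_k|\le\eta r$ by Lemma 4.2. If $\pm K_j>r/2$, it follows that $\pm\chi\theta_k\ge cr$, and hence

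$$F_j(\pm\theta)\ge c\,e^{\pm\nu K_j-Cr}.$$

Otherwise $|F_j(\pm\theta)|\le e^{\nu r/2+Cr}$. Because $\eta<1$, some stem has $|K_j|=r$. Therefore

$$\hat W_T^\nu(\theta)\ge c\,e^{(\nu-C)r}-2m\,e^{(\nu/2+C)r}.$$

As $r\ge1$, this proves (ii) for large $\nu$. ■

## Appendix C – Proof of Proposition 4.1

*Proof.* Put $A^\nu=\sum_{i\in I}A^{i,\nu}$. By Lemma 4.3, $\hat A^\nu_T(\theta)\ge0$ when $r\le\nu^{3/2}$. We first show that there is a constant $\delta\in(0,1/2]$ such that

$$\hat A_T^\nu(\theta)\ge r^2\exp\left(\delta\nu r-C\nu^{3/2}\right)\qquad\text{if }\theta\notin\mathcal C\text{ and }r\le\nu^{3/2}.\tag{C.1}$$

For $r<1$, this follows from (4.3), because $|I|\ge2$ gives $\sum_{i\in I}\|\theta_{-i}\|^2\ge\|\theta\|^2$.

For $r\ge1$, consider the function $\max_{i\in I}\min(|K_i|,\|\theta_{-i}\|)$ on the compact set $\{r=1,\ \max_{i\in I}|K_i|\ge\eta\}$. This function is positive. Indeed, if $K_i\neq0$ but $\theta_{-i}=0$, then $\theta$ is a multiple of $e_i$, and we can use the index $i'$ of Lemma 4.2. Compactness, homogeneity and (4.3) now give (C.1).

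**The model $T$.** Let $a=\Lambda+2$. We shall choose $L\ge8a$ first and $\nu_0$ afterward. Define

$$D(\theta)=\sum_{\nu\ge\nu_0}\omega_\nu\left\{e^{-\nu^2}\hat A^\nu_T(\theta)+e^{-L\nu^2}\hat W_T^\nu(\theta)\right\}.$$

The series converges absolutely. Put $a'=\Lambda+L$ and, for $u\in\{a,a'\}$,

$$g_u(r)=r^2\exp\left\{\frac{\delta^2r^2}{8u}-2u\nu_0^2\right\}.$$

Then $g_{a'}\le g_a$. The integer $\nu_u=\max(\nu_0,\lceil\delta r/(4u)\rceil)$ lies between $\delta r/(4u)$ and $\nu_0+\delta r/(4u)$. Hence

$$r^2\exp(\delta\nu_ur-u\nu_u^2)\ge g_u(r).$$

Also $r\le\nu_u^{3/2}$, provided that $\nu_0\ge(4a'/\delta)^2$. We make three observations, valid for large $\nu_0$.

(i) If $\theta\notin\mathcal C$, the $A$-term of $D$ with index $\nu_a$ is at least $g_a(r)$, by (C.1). If $\theta\in\mathcal C$, all $W$-terms are positive, and the one with index $\nu_{a'}$ is at least $g_{a'}(r)$, by Lemma 4.4(ii).

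(ii) An $A$-term can be negative only if $\nu<r^{2/3}$. This requires $r>\nu_0^{3/2}$, and then

$$g_{a'}(r)\ge\exp\left\{\frac{\delta^2r^2}{8a'}-2a'r^{4/3}\right\}.$$

The bounds on size and radius give $|\hat A_T^\nu(\theta)|\le e^{C\nu(1+r)}$. So the negative $A$-terms have absolute sum at most $e^{Cr^{5/3}}$. For large $\nu_0$, this is at most $g_{a'}(r)/4$.

(iii) Let $C$ be the constant of Lemma 4.4(i). Since $C\nu(1+r)\le L\nu^2/2+C^2(1+r^2)/L$, the $W$-terms have absolute sum at most

$$2r^2\exp\left\{-L\nu_0^2/2+C^2(1+r^2)/L\right\}.$$

Choose $L\ge8a$ so that $C^2/L\le\delta^2/(8a)$. The last bound is then at most $g_a(r)/4$.

Combining (i) and (ii) on $\mathcal C$, and all three observations off $\mathcal C$, we obtain

$$D(\theta)\ge g_{a'}(r)/2\tag{C.2}$$

for all $\theta$ and all allowed weights.

**The submodels.** Let $\emptyset\ne S\subsetneq T$, and let $1_S$ be its indicator vector. By (4.1), $\Gamma=S$ in a neighborhood of $t^0=(\tau+1)G1_S+\lambda1_S$.

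Take a basis $u_1,\dots,u_m$ of $\mathbb R^T$ whose vectors have no zero coordinate. Put $v_l=\rho Gu_l$, with $\rho$ a large constant. Then $\Gamma=T$ in a neighborhood of each $t^0\pm v_l$. Let $f_y$ be the uniform density on a small ball of fixed radius centered at $y$. Define a transfer $V^S$ by

$$V^S_S=-V^S_T=\frac1{2m}\sum_{l=1}^m\left(f_{t^0+v_l}+f_{t^0-v_l}\right)-f_{t^0},$$

with all other components zero. Then

$$\hat V^S_S(\theta)=\left\{\frac1m\sum_l\cosh(\theta'v_l)-1\right\}\int e^{\theta't}f_{t^0}(t)\,dt.$$

This is positive for $\theta\ne0$, and at most $Cr^2e^{Cr}$. Choose $\varepsilon>0$ so small that $\varepsilon\sum_S\hat V_S^S(\theta)\le g_{a'}(r)/4$ for all $\theta$. Set

$$\Delta^\nu=e^{-\nu^2}A^\nu+e^{-L\nu^2}W^\nu+1\{\nu=\nu_0\}\,\varepsilon\sum_SV^S.$$

For $S=T$, (4.4) follows from (C.2). For $S\ne T$, only $V^S$ contributes, because $A^\nu$ and $W^\nu$ are neutral.

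All radii are at most $C_1\nu$, with $C_1$ independent of $\Lambda$, and no transfer involves the empty model. Multiplying all the $\Delta^\nu$ by one small constant gives the bound on size. ■

## Appendix D – Proof of Theorem 3.2

*Proof.* If $\mathcal T$ is empty, take $\phi=\hat\gamma^\tau$. Otherwise it suffices to treat one $T\in\mathcal T$ and then average the resulting selectors.

By the null space property, $G=X_T'X_T$ is positive definite. Put $t=X_T'Y$, $q=\|Y\|^2$ and

$$\mathcal O=\left\{Y:\ |x_j'(Y-X_Tb(t))|<\lambda\ \text{ for all }j\notin T\right\}.$$

On $\mathcal O$, the vector $(b(t),0)$ solves (1.2). It is the only solution, since the LASSO residual is unique and the inequalities are strict. Thus $\hat\gamma^\tau=\Gamma(t)$ on $\mathcal O$.

Let $f(t,q)$ be the density of the image, under $Y\mapsto(t,q)$, of Lebesgue measure on $\mathcal O$. Constants may now depend on $X$. We claim that

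$$f(t,q)\ge c\,q^{-1/2}\qquad\text{if }q\ge C_0(1+\|t\|^2),\tag{D.1}$$

for some $C_0\ge1$.

By compactness, there is $\kappa\in(0,1)$ such that $\|v_T\|_1\le\kappa\|v_{T^c}\|_1$ whenever $Xv=0$. By linear programming duality, the polyhedron $\{X_T'u:\|X_{T^c}'u\|_\infty\le\kappa\}$ has support function

$$y\mapsto\kappa\inf\{\|z\|_1:X_{T^c}z=X_Ty\}\ \ge\ \|y\|_1.$$

It therefore contains the cube $[-1,1]^T$. Taking convex combinations of solutions for the vertices, we can represent every point of the cube by some $u$ in a bounded subset of the column space $\operatorname{col}(X)$.

Given $t$, choose such a $u$ for the point $(t-Gb(t))/\lambda$. Consider

$$Y=X_Tb(t)+\lambda u+y_1+y_2,$$

where $y_1\in\operatorname{col}(X)\cap\operatorname{col}(X_T)^\perp$, $\|y_1\|<\lambda(1-\kappa)$ and $y_2\perp\operatorname{col}(X)$. Every such $Y$ lies in $\mathcal O$ and has $X_T'Y=t$. Also $\|Y-y_2\|^2\le C_0(1+\|t\|^2)-1$ for a suitable $C_0$.

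The vector $y_2$ ranges over a space of dimension $n_0=n-\operatorname{rank}(X)\ge1$. Under Lebesgue measure, its squared length has density proportional to $v^{n_0/2-1}$, which is at least $q^{-1/2}$ for $1\le v\le q$. Integration over $y_1$ proves (D.1).

Now let $C_3=C_0(1+C_1^2)$, and consider the disjoint intervals $Q_\nu=[C_3\nu^2,C_3\nu^2+1]$. Apply Proposition 4.1 with $\Lambda=(C_3+1)/(2\sigma_0^2)$. For $S\subseteq T$, define

$$\phi_S(Y)=1\{\hat\gamma^\tau=S\}+\varepsilon\,1\{Y\in\mathcal O\}\sum_{\nu\ge\nu_0}1\{q\in Q_\nu\}\frac{\Delta_S^\nu(t)}{f(t,q)},$$

where a term with zero numerator is zero. For all other models, put $\phi_\gamma=1\{\hat\gamma^\tau=\gamma\}$.

By (D.1), the $\nu$th correction has absolute value at most $C\varepsilon\nu e^{-\nu^2}$. The corrections sum to zero over $S$, and only the one for $S=\hat\gamma^\tau$ can be negative. So $\phi$ is a selector for small $\varepsilon>0$.

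Let $\beta\ne0$ have support $S\subseteq T$. Changing variables to $(t,q)$ gives

$$\mathrm{PCS}(\phi;\beta,\sigma)-\mathrm{PCS}(\hat\gamma^\tau;\beta,\sigma)=\frac{\varepsilon\,e^{-\|X\beta\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}}\sum_{\nu\ge\nu_0}\omega_\nu\,\hat\Delta_S^\nu\!\left(\frac{\beta_T}{\sigma^2}\right),$$

where $\omega_\nu=\int_{Q_\nu}e^{-q/(2\sigma^2)}dq$. For $\sigma\ge\sigma_0$, we have $e^{-\Lambda\nu^2}\le\omega_\nu\le1$. The difference is therefore positive by (4.4).

If $\beta=0$ or $\gamma(\beta)\not\subseteq T$, then $\phi_{\gamma(\beta)}=1\{\hat\gamma^\tau=\gamma(\beta)\}$, and the two probabilities are equal. ■
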